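# Optimal rates for the support measures of an unknown convex change-set

Claude

*Autonomous unpublished manuscript*

**Abstract** A Poisson process in $\mathbb R^d$, $d\ge2$, has intensity $nc_-$ inside an unknown convex body $K$ and $nc_+$ outside, where $c_+\ne c_-$ are known. We determine how accurately the support measures $\Theta_j(K;\cdot)$ can be recovered from it. For bodies in the unit ball with inradius at least $r\in(0,1)$, the minimax risk in the bounded Lipschitz metric has the exact order $n^{-1/(2d-j)}$ for $j=1,\dots,d-1$, and $n^{-1/(2d-1)}$ for $j=0$. We also find the orders for the area measures of index at least $1$ and the curvature measures of index at most $d-2$. If the interior reach is at least $r$, all these orders become $n^{-1/(d+1)}$. One estimator of $K$ attains all of them. The main tool is an inequality which compares the support measures of two convex bodies through their deviations in three consecutive intrinsic volumes.

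**Keywords** Poisson point process · Convex body · Support measure · Intrinsic volume · Change-set problem · Minimax rate

## 1 Introduction

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, and suppose that we observe a Poisson process $\Psi_n$ with intensity measure $n\Lambda_K$, where

$$\Lambda_K(A)=c_-\mu_d(A\cap K)+c_+\mu_d(A\setminus K).\tag{1}$$

Here $\mu_d$ is Lebesgue measure, and $c_+,c_-\ge0$ are known and different. Khmaladze and Weil (2008) showed that the behaviour of $\Psi_n$ close to $\partial K$ is governed by the *support measures* $\Theta_j(K;\cdot)$, $j=0,\dots,d-1$. They also treated two statistical problems. In the *change-set problem*, $K$ is unknown and has to be estimated. In the other, the values of the support measures are estimated, with mean square error of order $1/n$, from counts in shells parallel to $\partial K$. These shells can only be drawn if $K$ is given. We put the two problems together and ask: How well can the support measures be estimated when $K$ is unknown, and does the answer depend on $j$?

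We answer this for the convex bodies in the unit ball whose inradius is at least a fixed $r\in(0,1)$, and for the subclass in which a ball of radius $r$ rolls freely. The error is measured in the bounded Lipschitz metric. Along with $\Theta_j$ we consider its marginals, the curvature measure $C_j$ and the area measure $S_j$. The minimax risks have the following exact orders.

| Measure | Inradius $\ge r$ | Interior reach $\ge r$ |
|---|---|---|
| $\Theta_j$ and $S_j$, $\ 1\le j\le d-1$ | $n^{-1/(2d-j)}$ | $n^{-1/(d+1)}$ |
| $\Theta_0$ | $n^{-1/(2d-1)}$ | $n^{-1/(d+1)}$ |
| $C_j$, $\ 0\le j\le d-2$ | $n^{-1/(2d-j-1)}$ | $n^{-1/(d+1)}$ |

Of the two marginals not listed, $S_0$ does not depend on $K$, and for $C_{d-1}$ we do not determine the order.

The dependence on $j$ is caused by curved edges. A chip of length $s$ and depth $s^2$, taken from a curved edge of dimension $m$, has volume of order $s^{2d-m}$. It cannot be detected reliably if this volume is $1/n$. Yet chips along the whole edge move a fixed portion of $S_m$ and of $C_{m-1}$ by a distance of order $s$. Most of our work goes into showing that no convex body is more difficult than this.

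Section 2 recalls the geometry we need. In Sect. 3 we bound the distance between the $j$th support measures of two bodies by their deviations in the intrinsic volumes $V_j,V_{j+1},V_{j+2}$. In Sect. 4 we construct an estimator of $K$ which controls all these deviations at once, each at its own rate. Sections 5 and 6 establish the two columns of the table.

The closest earlier result is due to Hug and Schneider (2015), who built on work of Chazal et al. (2010). They proved that support measures are locally Hölder continuous in the Hausdorff metric, with the optimal exponent $1/2$. Hug et al. (2017) use estimates of this type for finite point samples. For $c_+=0$, the convex hull of the observed points has Hausdorff error of order at most $(\ln n/n)^{1/d}$, and $(\ln n/n)^{2/(d+1)}$ if a ball rolls in $K$ (Dümbgen and Walther, 1996). In that case one obtains the upper bounds in the last column up to a logarithm. For general bodies, however, a vertex cannot be located more accurately than $n^{-1/d}$. This route therefore gives at best $n^{-1/(2d)}$, which is slower than every rate in the table.

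For the estimation of a convex set itself, in the symmetric difference metric, the rate $n^{-2/(d+1)}$ is well known in several noise models (Mammen and Tsybakov, 1995; Brunel, 2013; Han, 2021; see Brunel, 2018, for a survey). Minimax rates for the pointwise curvature of smooth manifolds were studied by Aamari and Levrard (2019). We know of no previous minimax result for support measures.

## 2 Notions and formulas from geometry

The facts in this section can be found in Schneider (2014, Chaps. 4 and 5). We write $B$ for the unit ball, $\mu_k$ for Lebesgue measure in a $k$-dimensional flat, $h_K$ for the support function and $K|E$ for the orthogonal projection onto a subspace $E$. Convex bodies have interior points. A body is called *smooth* if its boundary is of class $C^2$ with positive curvature.

Let $K$ be nonempty, compact and convex. For $z\notin K$, let $p(z)$ be the nearest point of $K$ and $u(z)=(z-p(z))/|z-p(z)|$. The support measures are defined on the Borel sets $A\subset\mathbb R^d\times S^{d-1}$ by the local Steiner formula

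$$\mu_d\{z:0<|z-p(z)|\le t,\ (p(z),u(z))\in A\}=\frac1d\sum_{j=0}^{d-1}\binom dj t^{d-j}\Theta_j(K;A).\tag{2}$$

They are concentrated on the normal bundle $\mathrm{Nor}(K)$ and are weakly continuous in $K$. They are also *local*: for an open set $W$, their restrictions to $W\times S^{d-1}$ depend only on $K\cap W$. The marginals of $\Theta_j$ on $\mathbb R^d$ and $S^{d-1}$ are $C_j$ and $S_j$, and its total mass is a constant multiple of the intrinsic volume $V_j(K)$. We have $V_d=\mu_d$, and we put $V_{-1}=V_{d+1}=0$ and $V_j(\emptyset)=0$. For parallel bodies,

$$\Theta_j(K+tB;\cdot)=\sum_{i=0}^j\binom ji t^{j-i}\,\tilde\Theta_i,\tag{3}$$

where $\tilde\Theta_i$ is the image of $\Theta_i(K;\cdot)$ under $(x,u)\mapsto(x+tu,u)$.

Let $dE$ denote integration with respect to the invariant probability measure on the $k$-dimensional subspaces, and let $K_y=K\cap(y+E^\perp)$ for $y\in E$. The formulas of Kubota and Crofton are

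$$\int V_i(K|E)\,dE=c\,V_i(K)\quad(i\le k),\qquad \iint_E V_i(K_y)\,dy\,dE=c\,V_{i+k}(K).\tag{4}$$

We also need the local versions

$$\iint_E C_0(K_y;\cdot)\,dy\,dE=c\,C_k(K;\cdot),\qquad 0\le k\le d-1,\tag{5}$$

$$\int\Theta^E_{k-1}(K|E;A|E)\,dE=c\,\Theta_{k-1}(K;A),\qquad 1\le k\le d-1.\tag{6}$$

In (6), $A\subset\mathrm{Nor}(K)$ is a Borel set, $A|E=\{(x|E,u):(x,u)\in A,\ u\in E\}$, and $\Theta^E$ is computed in $E$. Each $c$ is positive and depends only on $d$ and the indices.

The *intrinsic volume deviations* of two compact convex sets (Besau et al., 2021) are

$$\Delta_k(K,L)=V_k(K)+V_k(L)-2V_k(K\cap L).$$

In particular, $\Delta_d(K,L)=\mu_d(K\triangle L)$. The *bounded Lipschitz distance* $d_{bL}(\nu,\nu')$ of two finite measures is the supremum of $|\int f\,d\nu-\int f\,d\nu'|$ over all 1-Lipschitz functions with $|f|\le1$.

We fix $r\in(0,1)$. Let $\mathcal K$ be the class of convex bodies $K\subset B$ which contain some ball of radius $r$. Let $\mathcal K^*\subset\mathcal K$ consist of those with *interior reach* at least $r$, that is, of the form $K'+rB$ with $K'$ compact and convex. If $\nu$ is one of $\Theta_j,C_j,S_j$ and $\mathcal C$ is one of these classes, the minimax risk in the model (1) is

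$$R_n(\nu,\mathcal C)=\inf_{\hat\nu}\ \sup_{K\in\mathcal C}\ \mathbb E_K\,d_{bL}(\hat\nu,\nu(K;\cdot)),$$

where $\hat\nu$ ranges over all estimators based on $\Psi_n$.

We write $a\lesssim b$ if $a\le cb$ with a constant depending only on $d,r,c_+,c_-$, and $a\asymp b$ if $a\lesssim b\lesssim a$. In Sect. 3 the constants depend only on the dimension.

## 3 Comparison of support measures

We shall couple $\Theta_j(K;\cdot)$ and $\Theta_j(L;\cdot)$ by cutting both bodies with the same flat of codimension $j$ and taking the extreme points of the two sections in the same direction. The first lemma compares these points, and the second compares the normals there.

**Lemma 1** *Let $L\subset K$ be smooth convex bodies in $\mathbb R^m$ (segments, if $m=1$), and let $x_K(v)$, $x_L(v)$ be their boundary points with outer normal $v$. If $v$ is uniformly distributed on $S^{m-1}$, then*

$$\mathbb E|x_K(v)-x_L(v)|\lesssim V_1(K)-V_1(L)+\big(V_2(K)-V_2(L)\big)^{1/2}.$$

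*Proof* For $m=1$ the left-hand side is $(V_1(K)-V_1(L))/2$. Let $m\ge2$ and $\varphi=h_K-h_L\ge0$ on $S^{m-1}$. With the spherical gradient $\nabla$, we have $x_K(v)-x_L(v)=\varphi(v)v+\nabla\varphi(v)$.

Let $\square$ be the Laplace–Beltrami operator plus $m-1$. The function $\square h_K$ is the sum of the principal radii of curvature, and so it is positive. Moreover, $V_1(K)$ and $V_2(K)$ are positive constant multiples of $\int h_K$ and $\int h_K\square h_K$. Since $\varphi\ge0$ and $\square$ is self-adjoint,

$$\begin{aligned}\|\nabla\varphi\|_2^2-(m-1)\|\varphi\|_2^2&=\int\varphi\,(\square h_L-\square h_K)\\&\le\int(h_K-h_L)\,\square(h_K+h_L)=c\,\big(V_2(K)-V_2(L)\big).\end{aligned}$$

The projection of $\varphi$ onto the spherical harmonics of degree at most one has $L^2$-norm $\lesssim\|\varphi\|_1$. The remaining eigenvalues of the negative Laplacian are at least $2m$. Hence $\|\varphi\|_2^2\le c'\|\varphi\|_1^2+\|\nabla\varphi\|_2^2/(2m)$. As $(m-1)/(2m)<1/2$, we obtain

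$$\|\nabla\varphi\|_2^2\lesssim\|\varphi\|_1^2+V_2(K)-V_2(L).$$

The assertion follows, because $\|\varphi\|_1$ is a constant multiple of $V_1(K)-V_1(L)$. □

For $p\in\mathbb R^j$, let $\mathbf n(p)=(-p,1)/\sqrt{1+|p|^2}$. The next lemma is related to a gradient estimate of Chazal et al. (2010), where the functions are Lipschitz and are compared in the supremum norm.

**Lemma 2** *Let $D\subset\mathbb R^j$, $j\ge1$, be a convex body and let $\psi_1,\psi_2$ be bounded concave functions on $D$. Then*

$$\int_D|\mathbf n(\nabla\psi_1)-\mathbf n(\nabla\psi_2)|\,d\mu_j\lesssim\Big(V_{j-1}(D)\int_D|\psi_1-\psi_2|\,d\mu_j\Big)^{1/2}.$$

*Proof* Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, applied to vectors coordinatewise. First consider convex functions $g_1,g_2$ on a bounded open interval $I$, and put $g=|g_1-g_2|$. If $t>0$ and $y,y+t\in I$, comparison with difference quotients gives, for the right derivatives,

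$$g_1'(y)\le g_2'(y+t)+\frac{g(y)+g(y+t)}t.$$

Consequently,

$$\big([g_1'(y)]_M-[g_2'(y)]_M\big)_+\le[g_2'(y+t)]_M-[g_2'(y)]_M+\frac{g(y)+g(y+t)}t.$$

The function $[g_2']_M$ is increasing, with total increase at most $2M$. So the integral of the right-hand side over $I\cap(I-t)$ is at most $2Mt+2\|g\|_1/t$. The rest of $I$ contributes at most $2Mt$ to the integral of the left-hand side. Optimizing in $t$ and interchanging $g_1$ and $g_2$, we get

$$\int_I\big|[g_1']_M-[g_2']_M\big|\le12\,(M\|g\|_1)^{1/2}.$$

Apply this to $-\psi_1,-\psi_2$ on the lines parallel to a coordinate axis. The projection of $D$ along this axis has measure at most $V_{j-1}(D)$. The Cauchy–Schwarz inequality and summation over the axes yield

$$\int_D\big|[\nabla\psi_1]_M-[\nabla\psi_2]_M\big|\lesssim\Big(M\,V_{j-1}(D)\int_D|\psi_1-\psi_2|\Big)^{1/2}.\tag{7}$$

To remove the truncation, we use the inequality

$$|\mathbf n(p)-\mathbf n(q)|\le8\sum_{M=2,4,8,\dots}M^{-1}\big|[p]_M-[q]_M\big|.\tag{8}$$

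For its proof, let $a=\max(1,|p|_\infty)$ and take the term with $2a\le M<4a$, so that $[p]_M=p$. If $[q]_M=q$, then $|\mathbf n(p)-\mathbf n(q)|\le2|p-q|/a\le8|p-q|/M$. Otherwise $|[p]_M-[q]_M|\ge M/2$, and (8) is trivial.

Since $\sum M^{-1/2}<\infty$, the lemma follows from (7) and (8). □

**Theorem 1** *Let $K,L\subset\mathbb R^d$ be nonempty compact convex sets and $j\in\{0,\dots,d-1\}$. Put $\Delta_k=\Delta_k(K,L)$ and $\bar V_k=V_k(K)+V_k(L)$. Let $f$ be a function on $\mathbb R^d\times S^{d-1}$ with $|f|\le1$ and*

$$|f(x,u)-f(y,w)|\le a|x-y|+b|u-w|.$$

*Then, with a constant depending only on $d$,*

$$\Big|\int f\,d\Theta_j(K;\cdot)-\int f\,d\Theta_j(L;\cdot)\Big|\lesssim\Delta_j+a\Delta_{j+1}+a\big(\bar V_j\Delta_{j+2}\big)^{1/2}+b\big(\bar V_{j-1}\Delta_{j+1}\big)^{1/2}.\tag{9}$$

*Proof* If $K\cap L=\emptyset$, the total masses of both measures are $\lesssim\Delta_j$. Otherwise we can compare each set with $K\cap L$, so it suffices to treat the case $L\subset K$. For nested pairs, both sides of (9) are continuous. Every nested pair is a limit of nested pairs of smooth bodies. We therefore assume that $K$ and $L$ are smooth.

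Let $E$ be a uniform random subspace of dimension $j$ and, given $E$, let $v$ be a uniform unit vector in $E^\perp$. For $y$ in the relative interior of $K|E$, let $x_K$ be the point where $\langle\cdot,v\rangle$ is maximal on $K_y$. Let $\psi_K(y)$ be this maximum and $u_K$ the outer unit normal of $K$ at $x_K$. Given $E$ and $y$, the distribution of $x_K$ is a constant multiple of $C_0(K_y;\cdot)$. Since a boundary point of $K$ determines its normal, (5) gives

$$\int f\,d\Theta_j(K;\cdot)=c\ \mathbb E\int_{K|E}f(x_K,u_K)\,dy.$$

The same holds for $L$. Thus the left-hand side of (9) is at most a constant times

$$\mathbb E\,\mu_j\big((K|E)\setminus(L|E)\big)+a\,\mathbb E\int_{L|E}|x_K-x_L|\,dy+b\,\mathbb E\int_{L|E}|u_K-u_L|\,dy.\tag{10}$$

By (4), the first term is a constant multiple of $\Delta_j$.

In the second term we average over $v$ first and apply Lemma 1 to $L_y\subset K_y$. The Cauchy–Schwarz inequality and both formulas in (4) then give

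$$\mathbb E\int_{L|E}|x_K-x_L|\,dy\lesssim\Delta_{j+1}+\big(V_j(L)\Delta_{j+2}\big)^{1/2}.$$

For $j=0$ the third term vanishes, since $u_K=u_L=v$. Let $j\ge1$ and $F=E+\mathbb Rv$. The graph of the concave function $\psi_K$ is the upper boundary of $K|F$. A hyperplane of $F$ supporting $K|F$ at $x_K|F$, extended by $F^\perp$, supports $K$ at $x_K$. Hence $u_K=\mathbf n(\nabla\psi_K(y))$ in the coordinates of $F$, and likewise for $L$. Also,

$$\int_{L|E}|\psi_K-\psi_L|\,dy\le\mu_{j+1}(K|F)-\mu_{j+1}(L|F),$$

and $F$ is a uniform subspace of dimension $j+1$. Lemma 2 with $D=L|E$, the Cauchy–Schwarz inequality and (4) show that the third term in (10) is $\lesssim b\,(V_{j-1}(L)\Delta_{j+1})^{1/2}$. □

Theorem 1 contains the Hölder estimate of Hug and Schneider (2015). Indeed, if $K,L\subset B$ have Hausdorff distance $\delta$, then all deviations between either set and $\mathrm{conv}(K\cup L)$ are $\lesssim\delta$. The gain lies in the indices under the square roots, since deviations of high index will turn out to be much smaller than the Hausdorff error.

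## 4 An estimator for the change-set

By Kubota's formula, $\Delta_k$ is small if the $k$-dimensional projections of $K\cap L$ nearly fill those of $K$ and of $L$. This reduction is familiar from the theory of random polytopes (Bárány, 1989). In our model it is not enough to project the data, since the background would hide the thin parts of $K$. We need a small family of test sets in $\mathbb R^d$.

Fix $k\in\{1,\dots,d\}$, let $\pi$ be the projection onto the coordinate subspace $\mathbb R^k$, and put

$$\alpha_k=\tfrac12\max(k-1,1).$$

By a theorem of Bronstein (1976), the nonempty compact convex subsets of $\pi B$ have an $\varepsilon$-net in the Hausdorff metric whose cardinality has logarithm $\lesssim\varepsilon^{-\alpha_k}$, for $0<\varepsilon\le1$. (For $k=1$ this is trivial.) The next lemma shows that the same entropy suffices to approximate $\pi K$ by the projection of a set lying *inside* $K$. Its proof uses nets on a surrounding sphere, an idea of Dudley (1974).

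**Lemma 3** *For $0<\varepsilon\le1$ there is a family $\mathcal P$ of polytopes in $\mathbb R^d$, with $\ln\#\mathcal P\lesssim\varepsilon^{-\alpha_k}$, such that every $K\in\mathcal K$ contains some $P\in\mathcal P$ with $\pi K\subset\pi P+\varepsilon\,\pi B$.*

*Proof* Put $\gamma=d^{-d}/2$. We say that a simplex $Y$ *represents* a convex body $A$ if $Y\subset A$ and $\mu_d(Y)\ge\gamma\mu_d(A)$. A simplex of maximal volume in $A$ has volume at least $2\gamma\mu_d(A)$. After a slight shrinking, it represents all bodies near $A$. By Blaschke's selection theorem, finitely many simplices therefore represent all bodies which lie in a given ball and have at least a given positive volume. This has the following consequence.

(∗) *To each $d$-simplex $Y'$ one can assign a list of at most $c(d)$ simplices with this property. If $Y'$ represents $A'$, and the convex body $A$ satisfies $A\subset x+5(A'-x)$ for some $x\in A'$ and $\mu_d(A)\ge24^{-d}\mu_d(A')$, then a member of the list represents $A$.*

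Indeed, by affine invariance we may take $Y'$ to be the standard simplex. Then $A'$ contains $Y'$ and has bounded volume, so it lies in a fixed ball. Hence $A$ lies in a fixed ball too, and its volume is bounded from below.

Now let $K\in\mathcal K$ and $Z=\{z\in\mathbb R^k:|z|=2\}$. For $z\in Z$, let $p_z$ be the point of $\pi K$ nearest to $z$. For $y\in\pi K$ put

$$g_z(y)=|z-y|^2-|z-p_z|^2=|y-p_z|^2+2\langle z-p_z,p_z-y\rangle.\tag{11}$$

Both terms on the right are nonnegative. For $z'\in Z$ we get

$$g_z(y)=|z'-y|^2-|z'-p_z|^2+2\langle z-z',p_z-y\rangle\le g_{z'}(y)+2|z-z'|\,g_z(y)^{1/2},$$

and therefore

$$g_z\le2g_{z'}+4|z-z'|^2.\tag{12}$$

Consider the convex bodies $A(z,t)=\{x\in K:g_z(\pi x)\le t\}$, $t>0$. Choose $x_z\in K$ with $\pi x_z=p_z$. The function $g_z\circ\pi$ is convex and vanishes at $x_z$, so

$$A(z,\lambda t)\subset x_z+\lambda\big(A(z,t)-x_z\big),\qquad\lambda\ge1.\tag{13}$$

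Independently of $K$, fix $2^{-i}$-nets $Z_i\subset Z$ with $\#Z_i\lesssim2^{i(k-1)}$, $i\ge0$. To each $z\in Z_i$, $i\ge1$, assign a parent $z'\in Z_{i-1}$ with $|z-z'|\le2^{1-i}$. With $t=4^{-i}$, inequality (12) gives

$$A(z,t)\subset A(z',18t),\qquad A(z',4t)\subset A(z,24t).$$

By (13), the bodies $A=A(z,4^{-i})$ and $A'=A(z',4^{1-i})$ are related as in (∗). At level $0$ we have $K=A(z,9)$, and so $\mu_d(A(z,1))\ge9^{-d}\mu_d(rB)$. Hence one finite list, independent of $K$, represents all the bodies $A(z,1)$.

Let $l$ be the least integer with $3\cdot4^{-l}\le\varepsilon$. Going through the levels $i=0,\dots,l$, choose a simplex representing $A(z,4^{-i})$ for each $z\in Z_i$. For $i\ge1$, take it from the list assigned to the simplex of the parent. Let $P\subset K$ be the convex hull of the simplices of level $l$. Each choice is made from a list of bounded length which is determined by the earlier choices. So the family $\mathcal P$ of all polytopes obtained in this way satisfies

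$$\ln\#\mathcal P\lesssim\sum_{i=0}^l2^{i(k-1)}\lesssim\varepsilon^{-\alpha_k}.$$

Finally, let $u\in\mathbb R^k$ be a unit vector and $y$ a point of $\pi K$ with outer normal $u$. There is $\rho\ge1$ with $z=y+\rho u\in Z$, and then $p_z=y$. Take $z'\in Z_l$ with $|z-z'|\le2^{-l}$, and a point $x\in P$ in the simplex chosen for $z'$. By (11) and (12),

$$2\langle u,y-\pi x\rangle\le g_z(\pi x)\le6\cdot4^{-l}.$$

Thus $h_{\pi K}(u)\le h_{\pi P}(u)+\varepsilon$. □

**Lemma 4** *For $0<\varepsilon\le1$ there is a family $\mathcal T$ of Borel subsets of $B$, with $\ln\#\mathcal T\lesssim\varepsilon^{-\alpha_k}$, which has the following property. For all $K,L\in\mathcal K$, some $T\in\mathcal T$ satisfies $T\subset K\setminus L$ and*

$$\mu_k(\pi K)-\mu_k(\pi(K\cap L))\lesssim\varepsilon+\mu_d(T)^{1/(d-k+1)}.$$

*Proof* Every $K\in\mathcal K$ contains a ball of radius $r/2$ from a fixed finite list. Taking convex hulls with these balls, we may assume that the members of $\mathcal P$ in Lemma 3 are convex bodies in $B$ which contain a ball of radius $r/2$.

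Bronstein's theorem provides a family $\mathcal Q$, including $\emptyset$, with $\ln\#\mathcal Q\lesssim\varepsilon^{-\alpha_k}$, such that every compact convex $D\subset\pi B$ satisfies $D\subset Q\subset D+\varepsilon\,\pi B$ for some compact convex $Q\in\mathcal Q$. Let

$$\mathcal T=\{P\setminus\pi^{-1}Q:\ P\in\mathcal P,\ Q\in\mathcal Q\}.$$

Given $K$ and $L$, choose $P$ for $K$ and $Q$ for $D=\pi(K\cap L)$. Then $T=P\setminus\pi^{-1}Q$ lies in $K$ and misses $K\cap L$. With $G=\pi P\setminus Q$, the Steiner formula gives

$$\mu_k(\pi K)-\mu_k(D)\lesssim\varepsilon+\mu_k(G).$$

It remains to bound $\mu_d(T)$ from below. Move the origin to the centre of a ball of radius $r/2$ in $P$, and put $\lambda=\mu_k(G)/(2k\mu_k(\pi P))$. The set $\pi P\setminus(1-\lambda)\pi P$ has measure at most $k\lambda\mu_k(\pi P)=\mu_k(G)/2$. So at least half of $G$ lies in $(1-\lambda)\pi P$. Since $(1-\lambda)P+(\lambda r/2)B\subset P$, the fibre of $P$ over each such point contains a $(d-k)$-dimensional ball of radius $\lambda r/2$. Hence

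$$\mu_d(T)\gtrsim\lambda^{d-k}\mu_k(G)\gtrsim\mu_k(G)^{d-k+1}.\qquad\square$$

We now define a minimum distance estimator, in the spirit of Yatracos (1985). Let $\varepsilon_k$ solve $n\varepsilon_k^{d-k+1}=\varepsilon_k^{-\alpha_k}$, that is,

$$\varepsilon_1=n^{-2/(2d+1)},\qquad\varepsilon_k=n^{-2/(2d-k+1)},\quad k=2,\dots,d.$$

Let $\mathcal T_k$ be the family of Lemma 4 for $k$ and $\varepsilon_k$, and put $\kappa=|c_+-c_-|$. For $L\in\mathcal K$ and a rotation $\vartheta$, define

$$D_k(L,\vartheta)=\max_{T\in\mathcal T_k}\Big(\big|n^{-1}\Psi_n(\vartheta T)-\Lambda_L(\vartheta T)\big|-\frac\kappa4\mu_d(T)\Big)_+$$

and, with the Haar probability measure $d\vartheta$,

$$J_n(L)=\sum_{k=1}^d\frac1{\varepsilon_k}\int D_k(L,\vartheta)^{1/(d-k+1)}\,d\vartheta.$$

The function $J_n$ is continuous on the compact space $\mathcal K$ and measurable in the data. We let $\hat K_n$ be a measurable minimizer of $J_n$ over $\mathcal K$. This estimator uses $r,c_+,c_-$, and we make no claim about its computational cost.

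**Theorem 2** *In the model (1) with $c_+\ne c_-$, we have, for all $n\ge1$,*

$$\sup_{K\in\mathcal K}\mathbb E_K\,\Delta_k(K,\hat K_n)\lesssim\varepsilon_k,\qquad k=1,\dots,d.$$

*Proof* Let $K,L\in\mathcal K$ and $T\in\mathcal T_k$. If $\vartheta T$ lies in $K\setminus L$ or in $L\setminus K$, then

$$\kappa\mu_d(T)=|\Lambda_K(\vartheta T)-\Lambda_L(\vartheta T)|\le D_k(K,\vartheta)+D_k(L,\vartheta)+\frac\kappa2\mu_d(T),$$

so that $\mu_d(T)\lesssim D_k(K,\vartheta)+D_k(L,\vartheta)$. Apply Lemma 4 to $\vartheta^{-1}K$ and $\vartheta^{-1}L$, in both orders, and integrate over $\vartheta$. Kubota's formula gives

$$\Delta_k(K,L)\lesssim\varepsilon_k\big(1+J_n(K)+J_n(L)\big).$$

Since $J_n(\hat K_n)\le J_n(K)$, it remains to show that $\mathbb E_KJ_n(K)\lesssim1$.

Put $\theta=\kappa/(4\max(c_+,c_-))\le1/4$. The variable $X=\Psi_n(\vartheta T)$ is Poisson with mean $\lambda=n\Lambda_K(\vartheta T)$, and

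$$\ln\mathbb E_K\,e^{\pm\theta(X-\lambda)}\le\lambda\theta^2\le\theta n\frac\kappa4\mu_d(T).$$

Summing over $T$ and both signs, we get $\mathbb E_K\exp(\theta nD_k(K,\vartheta))\le1+2\#\mathcal T_k$. By Jensen's inequality,

$$\mathbb E_KD_k(K,\vartheta)\lesssim n^{-1}\varepsilon_k^{-\alpha_k}=\varepsilon_k^{d-k+1}.$$

A second application of Jensen's inequality yields $\mathbb E_KJ_n(K)\lesssim1$. □

## 5 Perturbations along curved edges and optimal rates

The lower bounds rest on a form of the lemma of Assouad (1983).

**Lemma 5** *Let $\nu$ be one of $\Theta_j,C_j,S_j$ and let $K_\omega$, $\omega\in\{0,1\}^N$, be bodies in a class $\mathcal C$. Let $f_1,\dots,f_N$ be 1-Lipschitz functions with values in $[0,1]$ and $f_if_l=0$ for $i\ne l$. Assume that, whenever $\omega$ and $\omega'$ differ exactly in the coordinate $i$,*

$$\mu_d(K_\omega\triangle K_{\omega'})\lesssim\frac1n,\qquad\Big|\int f_i\,d\nu(K_\omega;\cdot)-\int f_i\,d\nu(K_{\omega'};\cdot)\Big|\ge g.$$

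*Then $R_n(\nu,\mathcal C)\gtrsim Ng$.*

*Proof* Let $e_i(\omega)=|\int f_i\,d\hat\nu-\int f_i\,d\nu(K_\omega;\cdot)|$. Every sum $\sum\pm f_i$ is 2-Lipschitz and bounded by $1$. Hence $\sum_ie_i(\omega)\le2d_{bL}(\hat\nu,\nu(K_\omega;\cdot))$.

For $\omega,\omega'$ as above, construct both processes by adding independent points to a common Poisson process whose intensity is the minimum of the two. They coincide with probability $\exp(-n\kappa\mu_d(K_\omega\triangle K_{\omega'}))\gtrsim1$. Thus $\mathbb E_{K_\omega}e_i(\omega)+\mathbb E_{K_{\omega'}}e_i(\omega')\gtrsim g$. Now average over $\omega$ and sum over $i$. □

We come to the main result. The bodies used for its lower bounds are thickened versions of the truncated lower dimensional balls with which Hug and Schneider (2015) showed that their Hölder exponent is optimal.

**Theorem 3** *Let $d\ge2$, $0<r<1$ and $c_+\ne c_-$ in the model (1). Then, as $n\to\infty$,*

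$$\begin{aligned}R_n(\Theta_j,\mathcal K)\asymp R_n(S_j,\mathcal K)&\asymp n^{-1/(2d-j)},&&j=1,\dots,d-1,\\ R_n(\Theta_0,\mathcal K)&\asymp n^{-1/(2d-1)},\\ R_n(C_j,\mathcal K)&\asymp n^{-1/(2d-j-1)},&&j=0,\dots,d-2.\end{aligned}$$

*In each case the order is attained by the corresponding measure of $\hat K_n$.*

*Proof* *Upper bounds.* Write $\Delta_k=\Delta_k(K,\hat K_n)$. We have $\Delta_0\lesssim\Delta_d$, since $\Delta_0=0$ unless the two bodies are disjoint. Theorem 2 therefore gives

$$\mathbb E_K\Delta_k\lesssim n^{-2/(2d+1)}\quad(0\le k\le d),\qquad\mathbb E_K\Delta_k^{1/2}\lesssim n^{-1/(2d-k+1)}\quad(2\le k\le d).$$

The first bound is of smaller order than all the asserted rates. Now use (9), with $a=b=1$ for $\Theta_j$, with $a=0$, $b=1$ for $S_j$, and with $a=1$, $b=0$ for $C_j$. The leading term is $\Delta_{j+1}^{1/2}$ for $\Theta_j$ and $S_j$, $j\ge1$, and $\Delta_{j+2}^{1/2}$ for $C_j$. For $\Theta_0$ it is $\Delta_2^{1/2}$, because $\bar V_{-1}=0$.

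*The perturbed bodies.* Passing to a marginal does not increase $d_{bL}$. For the lower bounds it is therefore enough to prove

$$R_n(C_{m-1},\mathcal K)\gtrsim s,\qquad R_n(S_m,\mathcal K)\gtrsim s,\qquad\text{where }s=n^{-1/(2d-m)},\tag{14}$$

for $m=1,\dots,d-1$ and large $n$.

Let $E$ be a subspace of dimension $m+1$ and write $x=x'+x''$ with $x'\in E$, $x''\in E^\perp$. Put

$$K_0=\mathrm{conv}\big((B\cap E)\cup rB\big),\qquad\beta=\sqrt{1-r^2}/r.$$

Then $h_{K_0}(u)=\max(|u'|,r|u|)$. It follows that the normal cone of $K_0$ at $x\in S^{d-1}\cap E$ is $\{\lambda x+y:y\in E^\perp,\ |y|\le\beta\lambda\}$, and that $K_0\subset\{x:|x'|+\beta|x''|\le1\}$. If $|u''|<\beta|u'|$, then $u'/|u'|$ is the only point of $K_0$ with outer normal $u$.

Choose unit vectors $w_1,\dots,w_N\in E$ with mutual angles at least $6s$ and $N\gtrsim s^{-m}$. Define

$$K_\omega=\{x\in K_0:\langle x,w_i\rangle\le\cos s\ \text{ for all }i\text{ with }\omega_i=1\}.$$

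For small $s$, these bodies belong to $\mathcal K$. In the $i$th removed cap, $x'$ lies in a cap of $B\cap E$ of measure $\lesssim s^{m+2}$, and $|x''|\lesssim s^2$. Its volume is thus

$$\lesssim s^{m+2}s^{2(d-m-1)}=s^{2d-m}=1/n.$$

The cap lies in the open wedge $W_i=\{x:x'\ne0,\ \angle(x',w_i)<3s\}$, and these wedges are disjoint. In particular, $K_\omega\cap W_i=K_0\cap W_i$ if $\omega_i=0$.

Now let $\omega_i=1$. Consider the rim

$$\Gamma_i=\{x(e):e\in S^{d-1}\cap E\cap w_i^\perp\},\qquad x(e)=w_i\cos s+e\sin s.$$

The normal cone of $K_\omega$ at $x(e)$ is

$$\{aw_i+\lambda x(e)+y:\ a,\lambda\ge0,\ y\in E^\perp,\ |y|\le\beta\lambda\}.$$

It has dimension $d-m+1$. Let $\mathcal N(e)$ be the set of its unit vectors. The part of the cone with $a\le1/2$ and $\lambda\le r/2$ lies in $B$ and has measure $\asymp s$. Hence $\mathcal N(e)$ has $(d-m)$-dimensional measure $\gtrsim s$.

For a Borel set $A\subset\Gamma_i\times S^{d-1}$, we compute the left-hand side of (2) in cylindrical coordinates with axis $\mathbb Rw_i+E^\perp$. It equals

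$$\iint_{\mathcal N(e)}\mathbf 1_A(x(e),u)\int_0^t(\sin s+\rho\langle u,e\rangle)^{m-1}\rho^{d-m}\,d\rho\,du\,de,$$

where $de$ and $du$ are the spherical Lebesgue measures of dimensions $m-1$ and $d-m$. Comparing coefficients, we find

$$\Theta_j(K_\omega;A)=b_j\sin^js\iint_{\mathcal N(e)}\mathbf 1_A(x(e),u)\,\langle u,e\rangle^{m-1-j}\,du\,de,\qquad j\le m-1,\tag{15}$$

with $b_j=\binom{m-1}j/\binom{d-1}j$, while $\Theta_j(K_\omega;A)=0$ for $j\ge m$. In particular,

$$C_{m-1}(K_\omega;\Gamma_i)\gtrsim s^m,\qquad\Theta_m(K_\omega;\Gamma_i\times S^{d-1})=0.\tag{16}$$

*The curvature measure.* Let $f_i(x)=(\eta s-\mathrm{dist}(x,\Gamma_i))_+$ with $0<\eta\le1/4$. On the support of $f_i$ we have $|\angle(x',w_i)-s|\le2\eta s$, so this support lies in $W_i$.

If $\omega_i=1$, then (16) gives $\int f_i\,dC_{m-1}(K_\omega;\cdot)\gtrsim\eta s^{m+1}$.

If $\omega_i=0$, locality allows us to replace $K_\omega$ by $K_0$. The image of $C_{m-1}(K_0;\cdot)$, restricted to $\{x'\ne0\}$, under $x\mapsto x'/|x'|$ is a finite rotation invariant measure on the unit sphere of $E$. So the support of $f_i$ has mass $\lesssim\eta s^m$, and the integral is $\lesssim\eta^2s^{m+1}$.

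For a sufficiently small constant $\eta$, Lemma 5 applies with $g\gtrsim s^{m+1}$. This proves the first bound in (14).

*The area measure.* Let

$$U_i=\{u\in S^{d-1}:\ |u''|<\beta|u'|/2,\ \ s/2<\angle(u',w_i)<s\}$$

and $f_i(u)=\mathrm{dist}(u,S^{d-1}\setminus U_i)$. For $u\in U_i$, write $u'/|u'|=w_i\cos\phi+e\sin\phi$ with $s/2<\phi<s$. Then

$$\frac u{|u'|}=\frac{\sin(s-\phi)}{\sin s}\,w_i+\big(\lambda x(e)+y\big),\qquad\lambda=\frac{\sin\phi}{\sin s}\ge\frac12,\quad y\in E^\perp,\quad|y|<\beta\lambda.$$

Let $\omega_i=1$. Both summands are outer normals of $K_\omega$ at $x(e)$, and the second is an outer normal at no other point. So $x(e)$ is the only point of $K_\omega$ with outer normal $u$. By (16), $S_m(K_\omega;U_i)=0$.

Let $\omega_i=0$. For both $K_\omega$ and $K_0$, the only point with outer normal $u$ is $u'/|u'|\in W_i$. By locality, their area measures agree on $U_i$. There $h_{K_0}(u)=|u'|$, so $m$ principal radii of curvature equal $1/|u'|$ and the others vanish. Hence $S_m(K_0;\cdot)$ has density $\gtrsim1$ on $U_i$. On the set where $|u''|<\beta|u'|/4$ and $5s/8<\angle(u',w_i)<7s/8$ we have $f_i\gtrsim s$, and this set has spherical measure $\gtrsim s^m$. Thus $\int f_i\,dS_m(K_\omega;\cdot)\gtrsim s^{m+1}$.

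Lemma 5 now gives the second bound in (14). □

In $\mathbb R^3$, for example, the rate is $n^{-1/4}$ for $\Theta_2$ and $n^{-1/5}$ for $\Theta_1$ and $\Theta_0$. The two marginals of $\Theta_1$ behave differently: the rate is $n^{-1/4}$ for the mean curvature measure $C_1$ and $n^{-1/5}$ for $S_1$.

The theorem also shows that neither square root in (9) can be replaced by a higher power, even for bodies in $\mathcal K$ (apart from the terms which vanish identically). Such an improvement would give upper bounds contradicting (14).

## 6 Bodies of positive interior reach

For $m<d-1$, the bodies used above have singular boundary points. We now show that the dependence on $j$ disappears on $\mathcal K^*$, and that $\hat K_n$ adapts to this class without any change.

We use the following inequality of Figalli et al. (2023, Theorem 1.7). For convex bodies $K,L\subset\mathbb R^d$ whose intersection has positive volume,

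$$\frac{\mu_d(\mathrm{conv}(K\cup L))}{\min(\mu_d(K),\mu_d(L))}-1\le c(d)\,\frac{\mu_d(K\triangle L)}{\mu_d(K\cap L)}.\tag{17}$$

**Lemma 6** *If $K\in\mathcal K^*$ and $L\in\mathcal K$, then $\Delta_k(K,L)\lesssim\Delta_d(K,L)$ for $k=0,\dots,d$.*

*Proof* All deviations are bounded, so we may assume that $\Delta_d(K,L)$ is below a small constant. Move the origin to the centre of a ball of radius $r$ in $K$. Then $M=K\cap L$ contains $(r/2)B$, since otherwise $L$ would miss a cap of $rB$ of height $r/2$. This settles $k=0$. Let $1\le k\le d-1$. Since $K=K'+rB$, a termwise comparison in (3) gives

$$r^{d-k}\,\Theta_{k-1}(K;\cdot)\le\Theta_{d-1}(K;\cdot).\tag{18}$$

For $x\in\partial K$, let $\tau(x)$ be the least $\tau\ge0$ with $(1-\tau)x\in M$. Decomposing $K$ into cones with apex at the origin, we obtain

$$\mu_d(K\setminus M)=\frac1d\int\big(1-(1-\tau(x))^d\big)\langle x,u\rangle\,\Theta_{d-1}(K;d(x,u))\asymp\int\tau\,d\Theta_{d-1}(K;\cdot).$$

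The analogous relation holds for $M|E\subset K|E$ in every $k$-dimensional subspace $E$. Its function $\tau_E$ satisfies $\tau_E(x|E)\le\tau(x)$ whenever $(x,u)\in\mathrm{Nor}(K)$ and $u\in E$. We average over $E$ and apply (6) to the level sets of $\tau$. With (4) and (18), this yields

$$V_k(K)-V_k(M)\lesssim\int\tau\,d\Theta_{k-1}(K;\cdot)\lesssim\mu_d(K\setminus M).\tag{19}$$

Next let $H=\mathrm{conv}(K\cup L)$, and let $a_i$ be the mixed volume of $i$ copies of $H$, $k-i$ copies of $K$ and $d-k$ copies of $B$. We have $a_i\asymp1$ and $a_1\ge a_0$. The Aleksandrov–Fenchel inequalities give $a_ka_0^{k-1}\le a_1^k$, and so $a_k-a_0\lesssim a_1-a_0$. Therefore

$$V_k(H)-V_k(K)\lesssim\int(h_H-h_K)\,dS_{k-1}(K;\cdot)\lesssim\int(h_H-h_K)\,dS_{d-1}(K;\cdot)\lesssim\mu_d(H\setminus K).\tag{20}$$

Here the second step is (18), and the third is the monotonicity of mixed volumes. By (17), $\mu_d(H\setminus K)\lesssim\Delta_d(K,L)$. Since

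$$\Delta_k(K,L)\le V_k(H)-V_k(K)+2\big(V_k(K)-V_k(M)\big),$$

the lemma follows from (19) and (20). □

**Theorem 4** *Under the assumptions of Theorem 3, let $\nu$ be one of the measures $\Theta_0,\dots,\Theta_{d-1}$, $S_1,\dots,S_{d-1}$, $C_0,\dots,C_{d-2}$. Then, as $n\to\infty$,*

$$R_n(\nu,\mathcal K^*)\asymp n^{-1/(d+1)},$$

*and the order is attained by $\nu(\hat K_n;\cdot)$.*

*Proof* By Theorem 1 and Lemma 6, the error of $\nu(\hat K_n;\cdot)$ is $\lesssim\Delta_d(K,\hat K_n)^{1/2}$. Theorem 2 gives the upper bound.

For the lower bound it again suffices to treat the marginals. Take the bodies $K_\omega$ of Sect. 5 with $m=d-1$, so that $K_0=B$, $s=n^{-1/(d+1)}$ and $N\gtrsim s^{1-d}$. Put

$$K^*_\omega=(1-r)K_\omega+rB\in\mathcal K^*.$$

Changing $\omega_i$ alters the support function only at unit vectors within angle $s$ of $w_i$, and this function is always at least $\cos s$. So the body changes only within

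$$\{x:\cos s\le|x|\le1,\ \angle(x,w_i)\le2s\},$$

a set of volume $\lesssim s^{d+1}=1/n$.

We use $f_i(x)=(\eta s-|x-w_i|)_+$, with $0<\eta\le(1-r)/2$, both on $\mathbb R^d$ and on $S^{d-1}$. If $\omega_i=0$, all curvature and area measures of $K^*_\omega$ agree near $w_i$ with spherical Lebesgue measure. The integral of $f_i$ is then $\asymp\eta^ds^d$.

Let $\omega_i=1$. Then $K_\omega^*$ has a circular facet of radius $(1-r)\sin s>\eta s$ with normal $w_i$. For small $s$, all boundary points in the support of $f_i$ lie in the relative interior of this facet. Hence

$$\int f_i\,dC_j(K_\omega^*;\cdot)=0,\qquad j\le d-2.$$

For the area measures, (3) and homogeneity give $S_j(K^*_\omega;\cdot)\ge(1-r)^jS_j(K_\omega;\cdot)$. Moreover,

$$S_j\big(K_\omega;\{u:\angle(u,w_i)\le\eta s/2\}\big)\gtrsim s^j(\eta s)^{d-1-j}.$$

For $j\le d-2$ this follows from (15), where $\mathcal N(e)$ is now the arc from $w_i$ to $x(e)$. For $j=d-1$ it follows from the area of the facet. Thus

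$$\int f_i\,dS_j(K^*_\omega;\cdot)\gtrsim\eta^{d-j}s^d\ge\eta^{d-1}s^d,\qquad j\ge1.$$

For a sufficiently small constant $\eta$, Lemma 5 applies in all cases with $g\gtrsim s^d$, and we obtain $R_n(\nu,\mathcal K^*)\gtrsim s$. □
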